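# The Exact Privacy Cost of Best-of-$K$ Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to tune hyperparameters under differential privacy is to run a private mechanism $K$ times and release only the best output. The existing privacy bounds for this procedure are known to be sharp only in special regimes. We determine the optimal guarantee. For every $f$-DP guarantee on a single run, every distribution of $K$, and every $\varepsilon\ge0$, the smallest valid $\delta$ is an explicit one-dimensional integral, and a V-shaped score attains it. We give an algorithm with certified error for evaluating the integral, and closed forms in the standard cases. For example, geometric stopping with a $1$-DP mechanism is $(2,0.042)$-DP, whereas its optimal pure guarantee yields only $\delta\approx0.60$ at the same $\varepsilon$. For a fixed number of pure-DP runs, the optimal guarantee eventually improves as the number of runs grows.

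## 1 Introduction

Repeating a randomized procedure and keeping the best result is one of the most common steps in machine learning. When the procedure uses sensitive data, we need to know how much the selected result reveals.

We describe the privacy of one run by $f$-DP (Dong et al., 2022). A *trade-off function* is a convex, continuous, non-increasing $f:[0,1]\to[0,1]$ with $f(\alpha)\le1-\alpha$. A mechanism is $f$-DP if its output laws $P,Q$ on any two neighbouring datasets satisfy
$$\mathbb E_P[\psi]\le 1-f(\mathbb E_Q[\psi])\qquad\text{for all measurable }\psi\text{ with values in }[0,1].\tag{1}$$
Without loss of generality, $f$ is *symmetric*, meaning that it equals its generalized inverse (Dong et al., 2022, Proposition 2.4). We assume this throughout. The definition covers $(\varepsilon_0,\delta_0)$-DP, Gaussian DP, and arbitrary privacy profiles.

Fix a mechanism $M$ and a measurable real-valued *score* on its outputs. Any random choice of hyperparameters, and any evaluation on private data, is part of $M$. The *best-of-$K$ mechanism* draws an integer $K\ge0$ independently of the data, runs $M$ independently $K$ times, and releases an output of highest score. Ties are broken uniformly, $K$ is not released, and the output is $\bot$ if $K=0$. We assume $\Pr[K\ge1]>0$ and write
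$$G(z)\triangleq\mathbb E[z^K],\qquad F\triangleq G',\qquad m\triangleq\mathbb E[K].$$

Liu and Talwar (2019) and Papernot and Steinke (2022) showed that a suitable random $K$ makes selection much cheaper than composition. Later analyses (Koskela et al., 2024; Xiang et al., 2024) use the whole privacy profile $\delta_1(\cdot)$ of one run. Their bounds have the form
$$\delta(\varepsilon)\le m\,\delta_1(\varepsilon-\log\Lambda),\qquad \Lambda\ge\sup_x\frac{F(1-f(x))}{F(x)}.\tag{2}$$
This charges every output both the largest possible gain in probability, $m$, and the largest possible change in likelihood ratio, $\Lambda$. These two extremes generally occur at different ranks. Xiang et al. (2024) ask whether the analysis of private tuning is tight, and report a gap between theoretical bounds and audits. For guarantees that hold for every score, this is a question about the following quantity.

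**Definition 1.1 (Optimal profile).** For $\varepsilon\ge0$, let $\delta^*(\varepsilon)$ be the smallest $\delta$ such that the best-of-$K$ mechanism is $(\varepsilon,\delta)$-DP for every $f$-DP mechanism and every score.

We determine it in all cases. Let $L\triangleq-f'$, where $f'$ is the right derivative. For $0<a<1$ and $a\le c\le1$, define
$$W_\varepsilon(a,c)\triangleq L(a)\,F\big(f(a)-f(c)\big)-e^\varepsilon F(c-a),\qquad H_\varepsilon(a)\triangleq\max_{a\le c\le1}\,[W_\varepsilon(a,c)]_+ .$$

**Theorem 1.2 (Optimal selection theorem).** For every symmetric trade-off function $f$, every distribution of $K$, and every $\varepsilon\ge0$,
$$\delta^*(\varepsilon)=1-G(f(0))+\int_0^1H_\varepsilon(a)\,da.\tag{3}$$
The value is attained by a mechanism with outputs in $[0,1]$ and a score that is first non-increasing and then non-decreasing.

A privacy profile is equivalent to a symmetric trade-off function, so (3) also determines the optimal $f$-DP guarantee for selection. Our results are as follows.

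1. We prove Theorem 1.2 by reducing attacks on the selected output to monotone tests on two order statistics. We also obtain a simple expression for the optimal membership inference advantage.
2. We give an algorithm that returns a valid upper bound on (3), with a guarantee on its distance from the exact value.
3. We evaluate (3) for a fixed number of $(\varepsilon_0,\delta_0)$-DP runs, for the standard random stopping rules, and for Gaussian DP.

## 2 Properties of Worst-Case Selection

**The canonical pair.** Let $Q_f$ be uniform on $[0,1]$, and let $P_f$ have distribution function $1-f$ on $[0,1]$. Thus $P_f$ has an atom of mass $1-f(0)$ at zero and the non-increasing density $L$ elsewhere. The trade-off function of this pair is $f$ (Dong et al., 2022, proof of Proposition 2.2). A mechanism with law $P_f$ on one dataset and $Q_f$ on all others is therefore $f$-DP.

**Selection reveals at most the two extreme runs.** A *threshold curve* is a non-increasing function $C:[0,\tau]\to[\tau,1]$ with $C(0)=1$, where $\tau\in[0,1]$. For points $U_1,\dots,U_K\in[0,1]$, define the event
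$$\mathcal E_C\triangleq\{K\ge1,\ U_{\min}\le\tau,\ U_{\max}\le C(U_{\min})\}.$$
Let $p(C)$ and $q(C)$ be its probabilities when the points are i.i.d. from $P_f$ and from $Q_f$, respectively. The event holds whenever some point is zero. Otherwise the minimum is almost surely unique, and summing over its index gives
$$p(C)=1-G(f(0))+\int_0^\tau L(a)F\big(f(a)-f(C(a))\big)\,da,\qquad q(C)=\int_0^\tau F(C(a)-a)\,da.\tag{4}$$

**Proposition 2.1.** Suppose that $P,Q$ satisfy (1), and let $P_K,Q_K$ be the laws of the selected output under any score. For every event $E$ that does not contain $\bot$, there is a threshold curve $C$ such that
$$P_K(E)\le p(C),\qquad Q_K(E)=q(C).$$

Proofs that do not appear in the text are in Appendix A.

**V-shaped scores realize every curve.** The reduction loses nothing, because a score can make strong evidence for either dataset compete for the top rank.

**Proposition 2.2.** For every threshold curve $C$, there is a score on $[0,1]$ that is non-increasing on $[0,\tau]$, is non-decreasing on $(\tau,1]$, and has the following property. Under both $P_f$ and $Q_f$, the event that the selected output lies in $[0,\tau]$ equals $\mathcal E_C$ almost surely.

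**Pointwise maximizers form a curve.** By (4), it remains to maximize $\int_0^\tau W_\varepsilon(a,C(a))\,da$ over threshold curves. The requirement that $C$ be monotone couples different values of $a$. We show that it can be dropped for every distribution of $K$.

**Proposition 2.3.** For every $\varepsilon\ge0$, the function $H_\varepsilon$ is non-increasing. There is a threshold curve $C$ such that $H_\varepsilon(a)=W_\varepsilon(a,C(a))$ for $0<a<\tau$ and $H_\varepsilon(a)=0$ for $a>\tau$.

*Proof of Theorem 1.2.* The output $\bot$ has the same probability on both datasets, so including it in $E$ cannot increase $P_K(E)-e^\varepsilon Q_K(E)$. By Proposition 2.1 and (4), this difference is at most
$$1-G(f(0))+\int_0^\tau W_\varepsilon(a,C(a))\,da$$
for some threshold curve $C$. This is at most the right side of (3). Equality holds for the canonical pair when we apply Proposition 2.2 to the curve of Proposition 2.3. ∎

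**The membership inference advantage.** The value $\delta^*(0)$ is the largest possible difference between an attacker's true-positive and false-positive rates.

**Corollary 2.4.** Let $Z_i=\log L(U_i)$, where $U_i$ are i.i.d. from $Q_f$ and independent of $K$. With an empty maximum read as zero,
$$\delta^*(0)=\mathbb E\Big[\tanh\Big(\tfrac12\max_{i\le K}|Z_i|\Big)\Big].$$

For $\varepsilon_0$-DP, we have $|Z_i|=\varepsilon_0$. Hence selecting among any number of pure-DP runs does not increase the worst-case advantage of one run.

## 3 Toy Example: The Better of Two Runs

Take $K=2$ and suppose that $f(0)=1$. Then $F(z)=2z$, and
$$W_\varepsilon(a,c)=2\int_a^c\big(L(a)L(b)-e^\varepsilon\big)\,db.$$
The integrand is non-increasing in $b$, so the best $c$ keeps exactly its positive part. Theorem 1.2 gives
$$\delta^*(\varepsilon)=\int_0^1\!\!\int_0^1\big[L(a)L(b)-e^\varepsilon\big]_+\,db\,da.$$
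This is the privacy profile of releasing both runs. In particular, the optimal guarantee for the better of two $\mu$-Gaussian-DP runs is $\sqrt2\mu$-Gaussian DP.

The extremal score is easy to see. Let $Z$ be the log-likelihood ratio of an output, and use the score $|Z-\varepsilon/2|$. Apart from ties, the winner has $Z>\varepsilon/2$ exactly when $Z_1+Z_2>\varepsilon$. One released output thus carries the result of the optimal test on both. The example also shows that the worst score depends on $\varepsilon$.

## 4 An Algorithm for the Optimal Profile

A privacy accountant must never underestimate $\delta$, and it must remain accurate when $\delta$ is very small. The monotonicity of $H_\varepsilon$ lets us meet both requirements with geometric grids.

> **Algorithm 1: Certified accounting for best-of-$K$ selection**
>
> **Input:** $f$; $G$ with $m<\infty$; $\varepsilon>0$; tolerances $0<\xi\le\varepsilon$ and $0<\beta\le m$.
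>
> 1. Set $a_i=e^{-i\xi}$. Let $I$ be the least $i\ge1$ with $m\,(f(0)-f(a_i))\le\beta$.
> 2. Set $J=\lceil\xi^{-1}\log(e^\varepsilon m/\beta)\rceil$. For $0\le j\le J$, let $z_j$ be the largest $z\in[0,1]$ with $F(z)\le me^{-j\xi}$. Skip $j$ if there is none.
> 3. For $1\le i\le I$, set $\hat H_i=\max_j\,[W_{\varepsilon-\xi}(a_i,\min\{1,a_i+z_j\})]_+$.
> 4. Return $\hat\delta=1-G(f(0))+2\beta+\sum_{i=1}^I(a_{i-1}-a_i)\hat H_i$.

**Theorem 4.1.** Algorithm 1 evaluates $W$ at most $I(J+1)$ times, and its output satisfies
$$\delta^*(\varepsilon)\le\hat\delta\le e^\xi\,\delta^*(\varepsilon-\xi)+2\beta.$$

For $\mu$-Gaussian DP, the Cauchy–Schwarz inequality gives $1-f(a)\le(ae^{\mu^2})^{1/2}$, so $I\le1+\xi^{-1}(\mu^2+2\log(m/\beta))$. The number of evaluations is then polylogarithmic in $m$ and $1/\beta$.

## 5 Applications

Our first two applications concern $(\varepsilon_0,\delta_0)$-DP runs with $\varepsilon_0>0$. Write $\ell\triangleq e^{\varepsilon_0}$, so that
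$$f(a)=\max\{0,\ 1-\delta_0-\ell a,\ (1-\delta_0-a)/\ell\}.$$

**Proposition 5.1.** For $(\varepsilon_0,\delta_0)$-DP runs and every distribution of $K$,
$$\delta^*(\varepsilon)=1-G(1-\delta_0)+\frac1{1+\ell}\int_0^{1-\delta_0}\max_{0\le t\le z/(1+\ell)}\big[\ell F(z-t)-e^\varepsilon F(z-\ell t)\big]_+dz.\tag{5}$$

### 5.1 A Fixed Number of Runs

The next result is the counterpart for selection of the optimal composition theorem of Kairouz et al. (2015).

**Theorem 5.2.** If $K=N\ge1$, then $\delta^*(\varepsilon)=1-(1-\delta_0)^N(1-d_N(\varepsilon))$, where
$$d_N(\varepsilon)=\begin{cases}\dfrac{\ell-1}{\ell+1}\left(\dfrac{\ell-1}{\ell-e^{-\varepsilon/(N-2)}}\right)^{N-2},&0\le\varepsilon<(N-2)\varepsilon_0,\\[2.5ex] \dfrac{[\ell^N-e^\varepsilon]_+}{(1+\ell)^N},&\varepsilon\ge(N-2)\varepsilon_0.\end{cases}$$

*Proof.* The function $F(z)=Nz^{N-1}$ is homogeneous. Rescaling $t$ by $z$ in (5) gives the stated form with
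$$d_N=\frac1{1+\ell}\max_{0\le t\le1/(1+\ell)}[h(t)]_+,\qquad h(t)=\ell(1-t)^{N-1}-e^\varepsilon(1-\ell t)^{N-1}.$$
For $N\le2$, the function $h$ is non-decreasing, and the right endpoint gives the second case.

For $N\ge3$, put $\lambda=e^{-\varepsilon/(N-2)}$. Then $h'(t)$ has the sign of $(1-\ell t)/(1-t)-\lambda$, and the ratio decreases from $1$ to $1/\ell$ on the interval. If $\lambda\le1/\ell$, the right endpoint is again optimal. Otherwise the maximizer satisfies $1-t=(\ell-1)/(\ell-\lambda)$. At that point $e^\varepsilon(1-\ell t)^{N-2}=(1-t)^{N-2}$, so $h(t)=(\ell-1)(1-t)^{N-2}$. ∎

**Corollary 5.3.** Let $\delta_0=0$.

1. For $\varepsilon>0$, the value $d_N(\varepsilon)$ is strictly decreasing in $N$ once $N\ge2+\varepsilon/\varepsilon_0$. Its limit is $\tanh(\varepsilon_0/2)\,e^{-\varepsilon/(\ell-1)}$.
2. For every distribution of $K$ and every integer $j\ge0$, the best-of-$K$ mechanism is
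$$\Big(j\varepsilon_0,\ \tanh(\varepsilon_0/2)\,(1+e^{-\varepsilon_0})^{-j}\Big)\text{-DP}.$$
No smaller $\delta$ is valid for $K=j+1$.

**Comparison with composition.** For $\varepsilon\ge(N-2)\varepsilon_0$, Theorem 5.2 coincides with the optimal composition bound. At a fixed $\varepsilon>0$, however, the composition bound tends to one as $N$ grows, while the selection bound for pure-DP runs eventually decreases. For instance, the best of $100$ runs of a $0.1$-DP mechanism has optimal $\varepsilon\approx0.94$ at $\delta=10^{-5}$.

### 5.2 Random Stopping

Papernot and Steinke (2022) use Poisson and truncated negative binomial distributions for $K$. The latter are defined by $G(0)=0$ and $F(z)\propto(1-\theta z)^{-1-\eta}$, with $\eta>-1$ and $0<\theta<1$. The case $\eta=1$ is the geometric distribution of Liu and Talwar (2019).

**Theorem 5.4.** For $(\varepsilon_0,\delta_0)$-DP runs, we have $\delta^*(\varepsilon)\le1-G(1-\delta_0)(1-d(\varepsilon))$, where
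$$d(\varepsilon)=\tanh(\varepsilon_0/2)\cdot\begin{cases}\left[\dfrac{\ell-e^{\varepsilon/(2+\eta)}}{\ell-1}\right]_+^{2+\eta}&\text{for truncated negative binomial }K,\\[2ex] e^{-\varepsilon/(\ell-1)}&\text{for Poisson }K.\end{cases}$$
If $\delta_0=0$, then $\delta^*(\varepsilon)\to d(\varepsilon)$ as $m\to\infty$, both for Poisson $K$ and for each fixed $\eta\ge0$.

**Comparison with earlier bounds.** The first expression vanishes at $\varepsilon=(2+\eta)\varepsilon_0$, which recovers the known pure guarantees. Below that point, the exact profile is much smaller than they suggest. For geometric $K$ and $\delta_0=0$, the right side of (2) diverges as $m\to\infty$ at every $\varepsilon<3\varepsilon_0$. With $\varepsilon_0=1$ and $\varepsilon=2$, the optimal conversion from $3$-DP gives $\delta=(e^3-e^2)/(e^3+1)\approx0.60$. Theorem 5.4 gives $\delta<0.042$ for every $m$.

### 5.3 Gaussian Differential Privacy

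Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $\mu$-Gaussian DP, we have $f(a)=\Phi(\Phi^{-1}(1-a)-\mu)$. Substituting $a=1-\Phi(x)$ and $c=1-\Phi(y)$ in (3) gives
$$\delta^*(\varepsilon)=\int_{\mathbb R}\sup_{y\le x}\Big[\varphi(x-\mu)F\big(\Phi(x-\mu)-\Phi(y-\mu)\big)-e^\varepsilon\varphi(x)F\big(\Phi(x)-\Phi(y)\big)\Big]_+dx.$$
The same substitution maps $\mathcal N(\mu,1)$ and $\mathcal N(0,1)$ to the canonical pair. The Gaussian mechanism itself therefore attains this value, with a V-shaped score. For an auditor who can choose the score, Propositions 2.2 and 2.3 specify an optimal attack.

## 6 Related Work

Selection from private candidates goes back to Gupta et al. (2010). Liu and Talwar (2019) proved the $3\varepsilon_0$ bound for geometric stopping. Papernot and Steinke (2022) proved the $(2+\eta)\varepsilon_0$ bound and Rényi DP bounds, and we follow their use of the generating function of $K$. Both papers give tightness examples with a few outcomes, in which successive ranks favour opposite datasets. Our V-shaped scores interleave such outcomes continuously. Koskela et al. (2024) and Xiang et al. (2024) obtained the bounds of form (2), which are the closest results to ours.

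Cohen et al. (2023) and Chaturvedi et al. (2026) design other mechanisms for private selection and testing. Cohen and Lyu (2023) analyze one-shot selection from possibly different candidates, with a cost of order $\varepsilon_0\log(1/\delta)$ for small $\varepsilon_0$. It was thus known that the cost can be independent of the number of candidates. Section 5.1 gives its exact value for i.i.d. runs.

The proof of Proposition 2.1 applies (1) to events and to their complements. These are the upper and lower boundaries of the region of achievable expectations, as formulated by Kulynych and Asoodeh (2026). The proof of Proposition 2.3 follows the single-crossing method of Milgrom and Shannon (1994). The inequality that makes this method applicable is Lemma A.2.

## 7 Concluding Remarks

We determined the optimal privacy guarantee of best-of-$K$ selection for every trade-off function and every distribution of $K$. The result has three limits of scope.

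**Identically distributed runs.** Theorem 1.2 covers random search, but not a fixed list of different mechanisms. Consider three randomized responses, each truthful with probability $p>1/2$. Release the first bit if it is one, otherwise the second bit if it is zero, and otherwise the third bit. Scores that depend on the run implement this rule. Its advantage is $(2p-1)(1+p(1-p))$, which exceeds the value $2p-1$ in Corollary 2.4.

**Further composition.** The optimal profile can be passed to any composition accountant. Because the extremal score depends on $\varepsilon$, the composed guarantee is valid but need not be optimal.

**Other information about one run.** Our optimality statement concerns the class of all $f$-DP mechanisms and all scores. A particular score may leak less. If the two directions of the neighbouring relation have different trade-off functions, Propositions 2.1 and 2.2 still give the exact value in each direction as a supremum over threshold curves. In that case we claim (3) only as an upper bound.

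## A Omitted Proofs

### A.1 Proofs for Section 2

*Proof of Proposition 2.1.* We first remove ties. Let $s$ be the score and let $\bar R=(P+Q)/2$. Attach an independent uniform tag $u\in[0,1]$ to each output $x$, and define its rank
$$T(x,u)=\bar R\{s>s(x)\}+u\,\bar R\{s=s(x)\}.$$
The rank is uniform under $\bar R$, so it has no atoms under $P$ or $Q$. Selecting the smallest rank implements uniform tie-breaking. The tagged laws still satisfy (1), because (1) allows randomized tests.

For $t\in[0,1]$, set
$$A_t=E\cap\{T\le t\},\qquad B_t=E\cup\{T>t\}.$$
Almost surely, the winner lies in $E$ if and only if, for some $t$, at least one run lies in $A_t$ and all runs lie in $B_t$.

Fix $R\in\{P,Q\}$. As $t$ goes from $0$ to $1$, the mass $R(A_t)$ increases continuously from $0$ to $R(E)$, and $R(B_t)$ decreases continuously from $1$ to $R(E)$. We can therefore generate the rank of a run and its membership in $E$ from one uniform variable $V$:

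- If $V\le R(E)$, the run lies in $E$ and has rank $\min\{t:R(A_t)\ge V\}$.
- If $V>R(E)$, the run lies outside $E$ and has rank $\min\{t:R(B_t)\le V\}$.

With independent copies $V_1,\dots,V_K$, this gives
$$R_K(E)=\Pr\big[K\ge1,\ \exists t:\ V_{\min}\le R(A_t),\ V_{\max}<R(B_t)\big].\tag{6}$$

Let $\tau=Q(E)$, and for $a\in[0,\tau]$ define
$$C(a)=\max\{Q(B_t):Q(A_t)\ge a\}.$$
The maximum exists by continuity, and $C$ is a threshold curve.

For $R=Q$, the event in (6) is $\{K\ge1,\ V_{\min}\le\tau,\ V_{\max}<C(V_{\min})\}$. It differs from $\mathcal E_C$ by a null set, so $Q_K(E)=q(C)$.

For $R=P$, inequality (1) gives $P(A_t)\le1-f(Q(A_t))$ and $P(B_t)\le1-f(Q(B_t))$. Put $U_i=\min\{x\in[0,1]:1-f(x)\ge V_i\}$. Then $U_i\sim P_f$, and $V_i\le1-f(x)$ holds exactly when $U_i\le x$. The event in (6) thus implies that $U_{\min}\le Q(A_t)$ and $U_{\max}\le Q(B_t)$ for some $t$. This implies $\mathcal E_C$, so $P_K(E)\le p(C)$. ∎

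*Proof of Proposition 2.2.* Use the score $-T$, where
$$T(0)=-1,\qquad T(x)=x\ \ (0<x\le\tau),\qquad T(x)=\sup\{a\in[0,\tau]:C(a)\ge x\}\ \ (x>\tau).$$
The supremum is over a nonempty set because $C(0)=1$, and the score has the stated shape.

If no run lies in $[0,\tau]$, both events fail. If some run equals zero, both hold. Otherwise, the best run in $[0,\tau]$ is $a=U_{\min}>0$. For a run $x>\tau$, the inequality $a<T(x)$ implies $x\le C(a)$, and $a>T(x)$ implies $x>C(a)$. The case $a=T(x)$ has probability zero, since runs are independent and neither law has an atom in $(0,\tau]$. Runs in $[0,\tau]$ satisfy $x\le C(a)$ automatically. Hence, almost surely, $a$ wins exactly when $U_{\max}\le C(a)$. ∎

For the rest of this subsection, fix $\varepsilon\ge0$ and omit it from $W$ and $H$. Write
$$\gamma=e^\varepsilon,\qquad X=c-a,\qquad Y=f(a)-f(c).$$
Convexity of $f$ gives $Y\le L(a)X$. For $a>0$, both $X$ and $Y$ are less than one, so all power series below converge. The functions that we differentiate are locally Lipschitz, so it suffices to check the signs of their derivatives almost everywhere.

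By symmetry, $f$ is a strictly decreasing involution of $[0,f(0)]$ and vanishes on $[f(0),1]$. Let $a^*$ be its fixed point.

**Lemma A.1 (Location of maximizers).** If $a\ge a^*$, then $H(a)=0$. If $0<a<a^*$, then $W(a,\cdot)$ attains its maximum in $[a,f(a)]$. On this interval $Y\ge X$, and $L(a)L(c)\ge1$ whenever $c<f(a)$.

*Proof.* If $a\ge f(0)$, then $L(a)=0$ and $H(a)=0$. Let $0<a<f(0)$. Since $f$ is an involution, its left derivative at $f(a)$ is $-1/L(a)$. By convexity,
$$L(a)L(c)\ge1\ \text{ for }c<f(a),\qquad L(a)L(c)\le1\ \text{ for }c\ge f(a).$$
If $a\ge a^*$, then $a\ge f(a)$, and taking $c=a$ gives $L(a)\le1$. Thus $Y\le X$ and $W(a,c)\le0$ for every $c$.

If $a<a^*$, the convex function $x\mapsto x+f(x)$ takes equal values at the points $a<f(a)$. Hence $Y\ge X$ for $c\in[a,f(a)]$, and $Y\le X$ for $c\ge f(a)$. In the latter range,
$$\partial_cW=L(a)L(c)F'(Y)-\gamma F'(X)\tag{7}$$
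is non-positive, because $F'$ is non-negative and non-decreasing. ∎

**Lemma A.2 (Monotone ratios).** Let $S(z)=\sum_{k\ge0}S_kz^k$ be a nonzero power series with non-negative coefficients that converges on $[0,1)$. Fix $c$, and let $a$ range over values with $0<a<c\le f(a)$.

1. The ratio $S(f(a)-f(c))/S(c-a)$ is non-increasing in $a$.
2. If $S$ is not constant and $b<c$, then
$$\rho_b(a)\triangleq\frac{S(f(a)-f(c))-S(f(a)-f(b))}{S(c-a)-S(b-a)}$$
is non-increasing in $a$ for $a\le b$.

*Proof.* We use the following standard fact: reweighting a distribution on the integers by a non-decreasing function cannot decrease the mean of a non-decreasing sequence.

For the first claim, let $\kappa(z)=zS'(z)/S(z)$. This is the mean of $k$ under weights proportional to $S_kz^k$, so it is non-negative and non-decreasing. Since $X\le Y\le L(a)X$, the logarithmic derivative of the ratio is
$$-\frac{L(a)}Y\kappa(Y)+\frac1X\kappa(X)\le\frac{\kappa(X)-\kappa(Y)}X\le0.$$

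For the second claim, let $u,r\in(0,1)$ and $[k]_r=1+r+\dots+r^{k-1}$. Define
$$\kappa(u,r)\triangleq ru\,\frac{S'(u)-S'(ru)}{S(u)-S(ru)}=\frac{\sum_{k\ge1}S_ku^k[k]_r\cdot k\,(1-1/[k]_r)}{\sum_{k\ge1}S_ku^k[k]_r}.$$
This non-negative function is non-decreasing in both arguments. Indeed, the averaged quantity $k(1-1/[k]_r)$ is non-decreasing in $k$ and in $r$. Moreover,
$$\frac{u^{k+1}[k+1]_r}{u^k[k]_r}=u\left(1+\frac1{r^{-1}+\dots+r^{-k}}\right)$$
is non-decreasing in $u$ and in $r$. Increasing either argument therefore reweights the average by a non-decreasing function of $k$.

For $a<b$, put $x=b-a$ and $y=f(a)-f(b)$. Then $0<x<X$ and $0<y<Y$. Lemma A.1 gives $Y\ge X$, and convexity of $f$ gives $y/Y\ge x/X$ and $y\le L(a)x$. Consequently,
$$\frac d{da}\log\rho_b(a)=-\frac{L(a)}y\,\kappa\Big(Y,\frac yY\Big)+\frac1x\,\kappa\Big(X,\frac xX\Big)\le0.$$
The endpoint $a=b$ follows by continuity. ∎

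*Proof of Proposition 2.3.* Whenever $H(a)>0$, Lemma A.1 gives $a<a^*$. For such $a$, let $C(a)$ be the largest maximizer of $W(a,\cdot)$ in $[a,f(a)]$.

We first check that $C(a)>a$. Otherwise $W(a,a)=(L(a)-\gamma)F(0)>0$, so $L(a)>\gamma\ge1$. By right-continuity, $L(c)>1$ for $c$ slightly larger than $a$. Then (7) is non-negative there, which contradicts the choice of the largest maximizer.

Now fix $a'$ with $H(a')>0$. Let $c=C(a')$ and $0<a<a'$, so that $a'<c\le f(a')\le f(a)$. In the product
$$W(a,c)=F(X)\left(L(a)\frac{F(Y)}{F(X)}-\gamma\right),$$
both factors are positive at $a'$. Both are non-increasing in $a$, the second by Lemma A.2(1). Hence $H(a)\ge W(a,c)\ge H(a')$, which shows that $H$ is non-increasing.

Next we show that
$$W(a,c)\ge W(a,b)\qquad\text{for all }b\in[a,c).\tag{8}$$
This is immediate if $F$ is constant. Otherwise, define $\rho_b$ with $S=F$. Then (8) is equivalent to $L(a)\rho_b(a)\ge\gamma$. The optimality of $c$ at $a'$ gives $L(a')\rho_b(a')\ge\gamma$ for all $b\in[a',c)$. As $L(a)\ge L(a')$, the following two comparisons prove (8).

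- If $b\ge a'$, then Lemma A.2(2) gives $\rho_b(a)\ge\rho_b(a')$.
- If $b<a'$, then Lemma A.2(2) gives $\rho_b(a)\ge\rho_b(b)$, and Lemma A.2(1) with $S=F-F(0)$ gives $\rho_b(b)\ge\rho_{a'}(a')$.

By (8), the largest maximizer satisfies $C(a)\ge C(a')$.

Let $\tau=\sup\{a:H(a)>0\}$, with $\tau=0$ if this set is empty. On $(0,\tau)$, the function $C$ is defined and non-increasing. It is at least $\tau$ there, because $C(a)\ge C(a')>a'$ for all $a<a'<\tau$. Setting $C(0)=1$, and $C(\tau)=\tau$ if $\tau>0$, gives the required curve. ∎

*Proof of Corollary 2.4.* For $\gamma=1$, Lemma A.1 shows that (7) is non-negative on $[a,f(a))$. Thus $c=f(a)$ is optimal, and at this point $X=Y=f(a)-a$. The lemma also gives $L(a)\ge1$ for $a<a^*$. Therefore
$$\delta^*(0)=1-G(f(0))+\int_0^{a^*}(L(a)-1)F(f(a)-a)\,da.\tag{9}$$

Let $A_i=\min\{U_i,f(U_i)\}$, so that $\Pr[A_i>a]=f(a)-a$ for $0\le a\le a^*$. We have $L(f(a))=1/L(a)$ almost everywhere on $(0,f(0))$, and $L=0$ beyond $f(0)$. Almost surely, then, $|Z_i|=\log L(A_i)$ if $A_i>0$, and $|Z_i|=\infty$ if $A_i=0$.

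The largest $|Z_i|$ is attained at the smallest $A_i$. On $\{K\ge1\}$, this minimum has mass $1-G(f(0))$ at zero and density $(L(a)+1)F(f(a)-a)$ on $(0,a^*)$. Integrating $\tanh(\tfrac12\log L)=(L-1)/(L+1)$ against this law gives (9). ∎

### A.2 Analysis of Algorithm 1

*Proof of Theorem 4.1.* Fix $a=a_i$ with $1\le i\le I$, and $c\in[a,1]$. Let $j\le J$ be the largest index with $F(c-a)\le me^{-j\xi}$. It exists because $F\le m$. Put $\bar c=\min\{1,a+z_j\}$. Then $\bar c\ge c$ and $F(\bar c-a)\le me^{-j\xi}$.

The last bound is at most $e^\xi F(c-a)$ if $j<J$, and at most $\beta e^{-\varepsilon}$ if $j=J$. In either case,
$$e^{\varepsilon-\xi}F(\bar c-a)\le e^\varepsilon F(c-a)+\beta.$$
The first term of $W$ is non-decreasing in $c$, so $W_\varepsilon(a,c)\le W_{\varepsilon-\xi}(a,\bar c)+\beta$. Hence
$$H_\varepsilon(a_i)-\beta\le\hat H_i\le H_{\varepsilon-\xi}(a_i).$$

Since $H_\varepsilon\le mL$, the integral of $H_\varepsilon$ over $(0,a_I)$ is at most $\beta$. By Proposition 2.3, its integral over $(a_i,a_{i-1})$ is at most $(a_{i-1}-a_i)(\hat H_i+\beta)$. Summing gives $\delta^*(\varepsilon)\le\hat\delta$.

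Conversely, $a_{i-1}-a_i=e^\xi(a_i-a_{i+1})$. Proposition 2.3 at $\varepsilon-\xi\ge0$ gives
$$(a_{i-1}-a_i)\hat H_i\le e^\xi\int_{a_{i+1}}^{a_i}H_{\varepsilon-\xi}(a)\,da.$$
Summing proves the upper bound. ∎

### A.3 Proofs for Section 5

*Proof of Proposition 5.1.* Here $a^*=(1-\delta_0)/(1+\ell)$. By Lemma A.1, it suffices to consider $a<a^*$, where $L(a)=\ell$, and $c\le f(a)$.

For $a<c\le a^*$, we have $Y=\ell X$ and
$$[W_\varepsilon(a,c)]_+=F(X)\left[\ell\frac{F(\ell X)}{F(X)}-e^\varepsilon\right]_+.$$
This is non-decreasing in $X$, because $zF'(z)/F(z)$ is non-decreasing. We may therefore restrict to $c\in[a^*,f(a)]$.

Put $z=f(a)-a=1-\delta_0-(1+\ell)a$ and $c=f(a)-\ell t$. Then $t$ ranges over $[0,z/(1+\ell)]$, with $X=z-\ell t$ and $Y=z-t$. Changing variables from $a$ to $z$ in (3) gives (5). ∎

*Proof of Corollary 5.3.* For $N\ge3$, the two expressions for $d_N$ agree at $\varepsilon=(N-2)\varepsilon_0$. Thus, for $\varepsilon>0$ and $n=N-2\ge\varepsilon/\varepsilon_0$,
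$$d_N(\varepsilon)=\tanh(\varepsilon_0/2)\,e^{-n\psi(1/n)},\qquad\psi(x)=\log\frac{\ell-e^{-\varepsilon x}}{\ell-1}.$$
The function $\psi$ is strictly concave on $[0,\infty)$, with $\psi(0)=0$. Hence $n\psi(1/n)$ increases strictly to $\psi'(0)=\varepsilon/(\ell-1)$. This proves the first claim.

At $\varepsilon=j\varepsilon_0$, Theorem 5.2 gives $d_N=0$ for $N\le j$, and
$$d_{j+1}=d_{j+2}=\frac{\ell-1}{\ell+1}\Big(\frac\ell{1+\ell}\Big)^j.$$
Larger $N$ give smaller values if $j\ge1$, and the same value if $j=0$. The stated guarantee thus holds for every fixed number of runs, and it is optimal for $j+1$ runs. Averaging the privacy inequality over $K$ completes the proof. ∎

*Proof of Theorem 5.4.* For truncated negative binomial $K$, substitute $u=\theta t/(1-\theta z)$. The integrand in (5) becomes $F(z)\max_{0\le u\le u_z}[h(u)]_+$, where
$$h(u)=\ell(1+u)^{-1-\eta}-e^\varepsilon(1+\ell u)^{-1-\eta},\qquad u_z=\frac{\theta z}{(1+\ell)(1-\theta z)}.$$
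Let $\lambda=e^{\varepsilon/(2+\eta)}$. The derivative $h'(u)$ has the sign of $\lambda-(1+\ell u)/(1+u)$. If $\lambda\ge\ell$, then $h$ increases to zero, so $[h]_+=0$. Otherwise, its maximum on $[0,\infty)$ is at $u^*=(\lambda-1)/(\ell-\lambda)$, with value
$$h(u^*)=(\ell-1)(1+u^*)^{-2-\eta}=(1+\ell)\,d(\varepsilon).$$

For Poisson $K$, substitute $u=mt$. The integrand has the same form, with $h(u)=\ell e^{-u}-e^\varepsilon e^{-\ell u}$ and $u_z=mz/(1+\ell)$. The maximum is at $u^*=\varepsilon/(\ell-1)$, and again equals $(1+\ell)d(\varepsilon)$.

Dropping the constraint $u\le u_z$ and using $\int_0^{1-\delta_0}F\le G(1-\delta_0)$ proves the bound.

For the limit, let $\delta_0=0$ and assume $d(\varepsilon)>0$, since otherwise there is nothing to prove. For fixed $\eta$, the limit $m\to\infty$ means $\theta\to1$. In both families, there is therefore a fixed $z_0<1$ such that $u_z\ge u^*$ for all $z\ge z_0$ and all sufficiently large $m$. Thus
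$$(1-G(z_0))\,d(\varepsilon)\le\delta^*(\varepsilon)\le d(\varepsilon).$$
For Poisson $K$, we have $G(z_0)=e^{-m(1-z_0)}\to0$. For $\eta\ge0$,
$$G(z_0)=\frac{\int_0^{z_0}(1-\theta z)^{-1-\eta}\,dz}{\int_0^1(1-\theta z)^{-1-\eta}\,dz}\to0,$$
because the numerator stays bounded and the denominator diverges. ∎
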